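\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Minimax Rates for Approximating the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the Wasserstein-$1$ metric between two unknown probability measures on $[0,1]^d$ can be recovered from $n$ samples, when a multiplicative factor $A$ is allowed on top of the additive error. For $d\ge3$ and $C\log\log\log n\le A\le\log n$, the minimax additive error has exact order $(An\log n)^{-1/d}$ over all measures, and $(A\log n)^{-1}(\log n/n)^{(\beta+1)/(2\beta+d)}$ over $\beta$-H\"older densities. A constant factor $A$ attains these rates up to an arbitrarily small power of $\log n$. In the plane, the factor $C\log\log n$ gives the parametric rate $n^{-1/2}$, with no assumption on the measures. In each case the error is below the plug-in rate by a power of $\log n$.
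\end{abstract}

\section{Introduction}

This paper asks whether the Wasserstein-$1$ distance $W(\mu,\nu)$ can be obtained from fewer samples than the measures $\mu,\nu$ themselves. The measures live on $\Omega=[0,1]^d$ and belong to a class $\cG$, and we observe $n$ independent points from each. For a factor $A\ge1$, define
\begin{align}\label{eq:risk}
R_n(A,\cG):=\inf_{T_n}\sup_{\mu,\nu\in\cG}\E\,\dist\big(T_n,\,[\,W(\mu,\nu),\,A\,W(\mu,\nu)\,]\big).
\end{align}
For $A=1$ this is the usual minimax risk. For $A>1$ it is the additive error of the best $A$-approximation. It governs tolerant two-sample testing, where one must tell $W\le\epsilon/(2A)$ from $W\ge\epsilon$. We consider the class $\cP$ of all probability measures and the class $\cG_\beta$ of measures with $\beta$-H\"older densities.

The benchmark is to estimate both measures under the metric and plug them in. For $d\ge3$ this gives the rate $n^{-1/d}$ on $\cP$ \citep{dudley} and $n^{-(\beta+1)/(2\beta+d)}$ on $\cG_\beta$ \citep{nwb}. For $d=2$ the empirical measure gives $\sqrt{\log n/n}$, already at the uniform distribution \citep{akt}.

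\citet{liang} asked whether the distance is easier to estimate than the measures, and gave the lower bound $n^{-(\beta+1)/(2\beta+d)}\log\log n/\log n$ for $R_n(1,\cG_\beta)$. Independently, \citet{nwr} proved $R_n(1,\cP)\gtrsim(n\log n)^{-1/d}$. Both \citet{nwr} and \citet{liangipm} pose the problem of closing the logarithmic gap, which is still present in the recent work of \citet{low}. These arguments compare $W$, up to multiplicative constants, with an $\ell_1$-type distance.

For $\ell_1$ distances themselves, logarithmic gains are real and are achieved by polynomial approximation \citep{lns,cailow,vv,jhw}. That method treats one coordinate at a time, whereas $W$ couples all locations and scales. Nor can $W$ be replaced by an $\ell_1$ distance at bounded cost \citep{ns}. We know of no estimator of $W$ in the literature that realizes such a gain over $\cP$ or $\cG_\beta$.

We show that the gain is there once a multiplicative factor is allowed, and we find its exact size. For $d\ge3$ and $C\log\log\log n\le A\le\log n$,
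\begin{align*}
R_n(A,\cP)\asymp(An\log n)^{-\frac1d},\qquad
R_n(A,\cG_\beta)\asymp\frac1{A\log n}\Big(\frac{\log n}{n}\Big)^{\frac{\beta+1}{2\beta+d}}.
\end{align*}
For a large constant $A$, the same rates hold up to the factor $(\log n)^{\exp(-cA)}$. Thus the power of $\log n$ in the bound of Niles-Weed and Rigollet is the right one for approximation, while the right power on H\"older classes differs from Liang's. For $d=2$ and $A\ge C\log\log n$,
\begin{align*}
R_n(A,\cP)\asymp R_n(A,\cG_\beta)\asymp n^{-1/2}.
\end{align*}
We do not determine the rate at $A=1$.

For $d\ge3$ we start from the decomposition of \citet{indyk}, which cuts the scales into bands and pays a constant factor for each band. The new point is to let the bands widen geometrically with their distance from the statistically critical scale. A wide band requires polynomials in many variables, but far from the critical scale there is accuracy to spare. In the plane all scales are equally noisy, and this approach fails. There we estimate the $L^1$ norm of the gradient field that carries $\mu$ to $\nu$, a field familiar from random matching \citep{ast}. Its empirical version has pointwise variance of order $\log n/n$. We remove this noise with complex exponentials, whose variance is large at each point but bounded after integration in space. The same mechanism underlies imaginary multiplicative chaos \citep{jsw}.

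\subsection{Preliminaries}

Fix $\beta\ge0$ and $M>1$. The class $\cG_\beta$ consists of the probability measures on $\Omega$ whose density $f$ satisfies
\[
\max_{|\alpha|\le\lfloor\beta\rfloor}\|D^\alpha f\|_\infty+\max_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}\le M.
\]
For a compactly supported signed measure $\sigma$ on $\R^d$ with total mass zero, put
\[
W(\sigma):=\sup_{\Lip(\varphi)\le1}\int\varphi\,d\sigma .
\]
By Kantorovich duality, $W(\mu,\nu)=W(\mu-\nu)\le\sqrt d$. Throughout, $\sigma=\mu-\nu$ and $K=\log n$, and $n$ is large. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d,\beta,M$ unless stated otherwise.

\section{Optimal Rates for Approximating the Wasserstein Metric}

For $d\ge3$, set
\begin{align}\label{eq:rho}
\rho:=\begin{cases}(An\log n)^{-1/d}&\text{if }\cG=\cP,\\[2pt]
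(A\log n)^{-1}(\log n/n)^{\frac{\beta+1}{2\beta+d}}&\text{if }\cG=\cG_\beta.\end{cases}
\end{align}

\begin{theorem}[Minimax Rate, $d\ge3$]\label{thm:high}
Let $d\ge3$, and let $\cG$ be $\cP$ or $\cG_\beta$. There are constants $c,A_0>0$ such that, for all large $n$,
\begin{align*}
R_n(A,\cG)&\gtrsim\rho&&\text{for }1\le A\le\log n,\\
R_n(A,\cG)&\lesssim\rho\cdot(\log n)^{\exp(-cA)}&&\text{for }A_0\le A\le\log n.
\end{align*}
In particular, $R_n(A,\cG)\asymp\rho$ uniformly over $c^{-1}\log\log\log n\le A\le\log n$.
\end{theorem}

\begin{theorem}[Minimax Rate, $d=2$]\label{thm:plane}
Let $d=2$, and let $\cG$ be $\cP$ or $\cG_\beta$. There are constants $c,A_0>0$ such that, for all large $n$ and all $A\ge A_0$,
\[
n^{-1/2}\lesssim R_n(A,\cG)\lesssim n^{-1/2}\big(1+e^{-cA}\sqrt{\log n}\big).
\]
In particular, $R_n(A,\cG)\asymp n^{-1/2}$ for $A\ge c^{-1}\log\log n$.
\end{theorem}

\begin{remark}
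We record four complements.

First, the same upper and lower bounds hold for the smallest $\epsilon$ at which $W\le\epsilon/(2A)$ can be tested against $W\ge\epsilon$ with both error probabilities at most $1/8$. The test compares the estimator with $3\epsilon/4$, and our lower bounds are proved through this testing problem. The analogous tradeoff for total variation was found by \citet{cjkl}.

Second, at $A=1$ the lower bound on $\cG_\beta$ in Theorem~\ref{thm:high} exceeds that of \citet{liang} by the factor $(\log n)^{(\beta+1)/(2\beta+d)}/\log\log n$.

Third, a gain does not require a large factor. On $\cP$, every $A>3$ already saves a power of $\log n$ in every dimension $d\ge3$ (Proposition~\ref{prop:three}).

Fourth, \citet{liang} states the upper bound $n^{-1/2}$ on $\cG_\beta$ for $d=2$. In that dimension the sum over resolution levels in his proof has about $\log n$ equal terms, so the argument yields $n^{-1/2}\log n$. Theorem~\ref{thm:plane} therefore does not follow from it, even on $\cG_\beta$.
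\end{remark}

\subsection{Proof of the Lower Bounds}

\paragraph{Step 1: reduction to testing.}
Suppose that two priors on $(\mu,\nu)$ and a number $\delta>0$ satisfy the following conditions:
\begin{itemize}
\item $AW\le\delta$ with probability at least $7/8$ under the first prior;
\item $W\ge2\delta$ with probability at least $7/8$ under the second;
\item the two mixture laws of the data are within $1/4$ in total variation.
\end{itemize}
The two errors of the test $\{T_n>3\delta/2\}$ add up to at least $3/4$. Hence the two probabilities that the loss in \eqref{eq:risk} is at least $\delta/2$ add up to at least $1/2$, and $R_n(A,\cG)\ge\delta/8$.

The last condition may be checked for two Poisson processes with intensities proportional to $\mu$ and $\nu$. It suffices that their mixture laws are at distance $o(1)$, and that under each prior both processes have at least $n$ points with probability $1-o(1)$. Indeed, $n$ randomly chosen points of each process are then the required samples.

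Fix a nonzero smooth function $\psi$ with $\int\psi=0$ and compact support in $(0,1)^d$. Let $\mu$ be uniform, and let $\nu$ have density $1$ or $1+cn^{-1/2}\psi$. These two points satisfy the conditions with $\delta\asymp n^{-1/2}$, which proves the lower bound in Theorem~\ref{thm:plane}. For the rest of this subsection, $d\ge3$, $1\le A\le K$ and $k=\lceil50K\rceil$.

\paragraph{Step 2: matching moments with a multiplicative gap.}
The following is a variant of the priors of \citet{lns}. See \citet[Lemma A.1]{low} for a closely related statement.

\begin{proposition}\label{prop:priors}
For $b\ge1$ there are probability measures $q_0,q_1$ on $[-1,1]$ with the same first $k$ moments and $\int|t|\,dq_1-b\int|t|\,dq_0\ge1/(40bk)$.
\end{proposition}

\begin{proof}
By the minimax theorem, the largest possible gap equals
\[
\inf_{\deg P\le k}\Big[\max_{|t|\le1}(|t|-P(t))+\max_{|t|\le1}(P(t)-b|t|)\Big].
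\]
Adding a constant to $P$ makes the two maxima equal. So it suffices to show that $|t|-e\le P(t)\le b|t|+e$ on $[-1,1]$ forces $e\ge1/(80bk)$. We may assume that $P$ is even and $e\le1/k$.

The odd polynomial $G(t)=(P(t)-P(0))/t$ satisfies $|G(t)|\le b+2e/|t|$. Bernstein's inequality gives $|G(t)|\le2k|t|\,\|G\|_\infty$ for $|t|\le1/2$. Hence $|G|$ attains its maximum where $|t|\ge1/(2k)$, and $\|G\|_\infty\le b+4ek\le5b$. It follows that $t-2e\le P(t)-P(0)\le10bkt^2$ for $0\le t\le1/2$. Take $t=1/(20bk)$.
\end{proof}

\paragraph{Step 3: H\"older densities.}
Divide $\Omega$ into $N$ cubes of side $h\asymp(K/n)^{1/(2\beta+d)}$, with corners $z_i$. Put $\psi_i(x)=\psi((x-z_i)/h)$. Let $\mu$ be uniform, and let $\nu$ have density $1+ch^\beta\sum_it_i\psi_i$, where $|t_i|\le1$. For small $c$ we have $\nu\in\cG_\beta$. With $\bar t=N^{-1}\sum_i|t_i|$,
\[
c_1h^{\beta+1}\bar t\le W(\mu,\nu)\le C_1h^{\beta+1}\bar t.
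\]
The left inequality follows by testing against $h\sum_i\operatorname{sign}(t_i)\psi_i$, and the right one by transporting mass within each cube.

Draw the $t_i$ independently from $q_0$ or from $q_1$, with $b=8AC_1/c_1$. Then $m_1:=\int|t|\,dq_1\gtrsim1/(AK)$ and $\int|t|\,dq_0\le m_1/b$. With probability $1-o(1)$, $\bar t$ is within $N^{-1/4}=o(m_1/b)$ of its mean. So the first two conditions of Step 1 hold with $\delta=c_1h^{\beta+1}m_1/4\gtrsim\rho$.

Take the Poisson intensities $2n\mu$ and $2n\nu$. On one cube, let $\ell_t$ be the likelihood ratio of the parameter $t$ against the parameter $0$. Then $\E_0\ell_t\ell_{t'}=e^{\chi tt'}$, where $\chi=2nc^2h^{2\beta+d}\|\psi\|_2^2\le K$ for small $c$. Therefore
\[
\E_0\Big(\int\ell_t\,d(q_1-q_0)(t)\Big)^2=\sum_{l>k}\frac{\chi^l}{l!}\Big(\int t^l\,d(q_1-q_0)\Big)^2\le4\sum_{l>k}\frac{K^l}{l!}\le n^{-6}.
\]
The $N\le n$ cubes are independent, so the mixtures are at distance $o(1)$. This proves the lower bound on $\cG_\beta$.

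\paragraph{Step 4: arbitrary measures.}
Let $\varepsilon=1/3200$ and $t_0=\varepsilon/(Ak^2)$. For a polynomial $g$ of degree at most $k$, Markov's inequality gives $\|g'\|_{[0,1]}\le2k^2\|g\|_{[0,1]}$ in the supremum norm. Hence $\|g\|_{[0,1]}\le2\|g\|_{[t_0,1]}$ and $|g(0)-g(t_0)|\le(4\varepsilon/A)\|g\|_{[t_0,1]}$. By the Hahn--Banach theorem, there is a signed measure $\xi$ on $[t_0,1]$, of total variation at most $4\varepsilon/A$, with $g(t_0)+\int g\,d\xi=g(0)$ for all such $g$. Define
\[
\zeta_1=\tfrac18\delta_{t_0}+\tfrac{t_0}{8t}\,\xi_+,\qquad\zeta_0=\tfrac{t_0}{8t}\,\xi_- .
\]
Their masses add up to at most $1/4$, and $\int t^l\,d\zeta_1=\int t^l\,d\zeta_0$ for $2\le l\le k$.

We build two laws of a pair $(p,q)\in[0,1]^2$. The law $Q_1$ is the sum of the images of $\zeta_1$ under $t\mapsto(t,0)$ and $t\mapsto(0,t)$, the image of $\zeta_0$ under $t\mapsto(t,t)$, and an atom at the origin that brings the mass to one. The law $Q_0$ is defined in the same way, with $\zeta_0$ and $\zeta_1$ exchanged. These laws have the same marginals. They also have the same mixed moments of total degree at most $k$, since only the diagonal contributes to those.

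Let $N=\lceil100n/(Kt_0)\rceil\asymp AnK$. Choose $2N$ points $x_i,y_i\in\Omega$ at mutual distances at least $h\asymp N^{-1/d}$, with $|x_i-y_i|=h$. Draw $(p_i,q_i)$ independently from $Q_0$ or from $Q_1$, and put $S=\sum_i(p_i+q_i)$. If $S>0$, set
\[
\mu=\frac1S\sum_i(p_i\delta_{x_i}+q_i\delta_{y_i}),\qquad\nu=\frac1S\sum_i(q_i\delta_{x_i}+p_i\delta_{y_i}),
\]
so that $W(\mu,\nu)=\frac hS\sum_i|p_i-q_i|$. If $S=0$, define the measures arbitrarily.

Call a draw \emph{regular} if it comes from the component $\frac18\delta_{t_0}$. Under either prior, the regular draws contribute at least $Nt_0/8$ to $S$ with probability $1-o(1)$. The other draws contribute at most $\varepsilon Nt_0/A$ in expectation. So with probability at least $0.98$, their share of $S$ is at most $800\varepsilon/A=1/(4A)$. Regular draws lie on the diagonal under $Q_0$ and on the axes under $Q_1$. On this event we thus have $AW\le h/4$ under the first prior and $W\ge h/2$ under the second.

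Take the Poisson intensities $KS\mu$ and $KS\nu$, noting that $KS\ge12n$ with probability $1-o(1)$. Index $i$ produces four counts with mean vector $\lambda=K(p_i,q_i,q_i,p_i)$. Expand their probability mass function in powers of $\lambda$. The part of degree $l$ has $\ell_1$ norm at most $(2\|\lambda\|_1)^l/l!\le(8K)^l/l!$, and the parts of degree at most $k$ have the same expectation under both priors. The mixtures are therefore at distance at most $N\sum_{l>k}(8K)^l/l!=o(1)$. Step 1 applies with $\delta=h/4\asymp\rho$. \qed

\subsection{Proof of the Upper Bound for \texorpdfstring{$d\ge3$}{d >= 3}}

Two conventions are used here and in the next subsection. Estimators of $W$ are clipped to $[0,\sqrt d]$. This does not increase the loss, and it lets us ignore events of probability $O(1/n)$. Also, after replacing $n$ by $\lfloor n/3\rfloor$, we may assume that we have:
\begin{itemize}
\item a \emph{pilot} sample of size $n$ from each measure, with empirical measures $\widehat\mu,\widehat\nu$ and $\widehat\sigma=\widehat\mu-\widehat\nu$;
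\item independent Poisson processes with intensities $n\mu$ and $n\nu$.
\end{itemize}
This simulation fails with probability $e^{-cn}$. Because of the replacement, we allow $A\le2K$.

\paragraph{Step 1: cutting the metric into bands.}
For a shift $s\in[0,1)^d$ and $j\ge0$, let $\cQ_j$ be the family of cubes $s+2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$, that meet $\Omega$. Let $\pi_j$ send a point to the center of its cube, let $\sigma_j$ be the image of $\sigma$ under $\pi_j$, and let $\sigma_\infty=\sigma$. For $u<v\le\infty$ define
\begin{align*}
N_{u,v}(\sigma)&=\sum_{Q\in\cQ_u}\sup\Big\{\int_Q\varphi\,d\sigma_v:\ \Lip(\varphi)\le1,\ |\varphi|\le\sqrt d\,2^{-u}\text{ on }Q\Big\},\\
S_j(\sigma)&=2\sqrt d\,2^{-j}\sum_{Q\in\cQ_j}|\sigma(Q)|\ \ge\ N_{j-1,j}(\sigma).
\end{align*}
Write $\E_s$ for the average over a uniform shift. The next statement is essentially due to \citet{indyk}.

\begin{proposition}\label{prop:bands}
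For every shift and all levels $j_0<j_1<\dots<j_q=\infty$,
\begin{align}\label{eq:chain}
W(\sigma)\le W(\sigma_{j_0})+\sum_{l=1}^qN_{j_{l-1},j_l}(\sigma).
\end{align}
Each of $\E_sW(\sigma_j)$, $\E_sN_{u,v}(\sigma)$ and $\E_sS_j(\sigma)$ is at most $4d\,W(\sigma)$.
\end{proposition}

\begin{proof}
If $c_Q$ is the center of $Q$, then $\int\varphi\,d(\sigma_v-\sigma_u)=\sum_{Q\in\cQ_u}\int_Q(\varphi-\varphi(c_Q))\,d\sigma_v$. Telescoping gives \eqref{eq:chain}.

The three averages are seminorms in $\sigma$. By integrating over an optimal coupling, it suffices to bound them for $\sigma=\delta_x-\delta_y$. Considering each coordinate separately, $\E_s|\pi_jx-\pi_jy|\le\sqrt d\,|x-y|$, and $\cQ_j$ separates $x$ from $y$ with probability at most $2^j\sqrt d\,|x-y|$. This bounds the first and third averages. For the second, $N_{u,v}$ is at most $|\pi_vx-\pi_vy|$ if $\cQ_u$ does not separate the points, and at most $2\sqrt d\,2^{-u}$ if it does.
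\end{proof}

\paragraph{Step 2: two facts about polynomials.}
Both facts are standard; see \citet{dl} for Jackson kernels and Markov inequalities.

Let $I=[I_-,I_+]$ and $k\ge1$. Write $\lambda\in I$ as $\frac12(I_-+I_+)+\frac12|I|\cos\theta$. Define a random point $\lambda^*\in I$ by replacing $\theta$ with $\theta+t$, where $t\in[-\pi,\pi]$ has density proportional to $(\sin(kt/2)/\sin(t/2))^6$. This density is an even trigonometric polynomial of degree $3(k-1)$, and $\E t^4\lesssim k^{-4}$. Hence for every bounded measurable $g$, the function $\lambda\mapsto\E g(\lambda^*)$ is a polynomial of degree at most $3(k-1)$. Since $|\cos(\theta+t)-\cos\theta|\le|t\sin\theta|+t^2/2$, we also have
\begin{align}\label{eq:jackson}
\big(\E|\lambda^*-\lambda|^2\big)^{1/2}\lesssim\frac{\sqrt{(\lambda-I_-)(I_+-\lambda)}}k+\frac{|I|}{k^2}.
\end{align}
For a function of several variables, we randomize the variables independently.

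Next, let $P$ have degree at most $\ell$ in each variable, with $|P|\le B$ on a box $\prod_iI_i$. Let $\widehat P$ be its unbiased estimator from independent Poisson counts, obtained by replacing powers with falling factorials. If the vector of means $\lambda$ lies in the box, then
\begin{align}\label{eq:variance}
\E\widehat P^2=\sum_\alpha\frac{(\partial^\alpha P(\lambda))^2\lambda^\alpha}{\alpha!}\le B^2\prod_i\Big[16\Big(1+\frac{4\ell\lambda_i}{|I_i|^2}\Big)\Big]^{\ell}.
\end{align}
The identity is the orthogonality of Charlier polynomials. For the bound, V.~Markov's inequality shows that $a$ derivatives in variable $i$ multiply the supremum norm by at most $(2/|I_i|)^aT_\ell^{(a)}(1)$, where $T_\ell$ is the Chebyshev polynomial. Now use $T_\ell^{(a)}(1)\le a!\,T_\ell(2)\le a!\,4^\ell$ and $\sum_{a\le\ell}a!\,y^a\le(1+\ell y)^\ell$.

\paragraph{Step 3: localization by the pilot.}
Define the critical level $j_*$ and a window $L$ by
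\[
2^{-j_*}\asymp\begin{cases}(AnK)^{-1/d}&\text{on }\cP,\\(K/n)^{1/(2\beta+d)}&\text{on }\cG_\beta,\end{cases}\qquad L=\lceil3\log_2K\rceil.
\]
The \emph{active} levels are $j_*-L\le j\le j_*$ on $\cP$, and $|j-j_*|\le L$ on $\cG_\beta$. Put $t_j=1+(j-j_*)_+$.

Fix the shift. For a cube $Q$ at an active level $j$, the two Poisson counts have means $\lambda=n\mu(Q)$ and $\lambda'=n\nu(Q)$. We define an interval $I$ for $\lambda$, an interval $I'$ for $\lambda'$ in the same way, and a function $r$ on $I\times I'$.
\begin{itemize}
\item For $j\le j_*$, let
\[
I=\big\{z\ge0:|\sqrt z-\sqrt{n\widehat\mu(Q)}|\le C\sqrt K\big\},\qquad r(\lambda,\lambda')=\sqrt{(\lambda+\lambda')/K}+1/K.
\]
Then $|I|\asymp\sqrt{Kz}+K$ for every $z\in I$.
\item For $j>j_*$, let $\widehat f$ be the projection estimator of the density $f$ of $\mu$ onto piecewise polynomials of degree $\lfloor\beta\rfloor$, on the unshifted dyadic cubes of side $2^{-j_*}$. Let $I$ have center $n\int_{Q\cap\Omega}\widehat f$ and radius $Cn2^{-\beta j_*-dj}$, and let $r=t_j|I|/K$.
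\end{itemize}
By Taylor's theorem and Bernstein's concentration inequality, the following event has probability $1-O(1/n)$ when $C$ is large: all intervals contain their means, and on $\cG_\beta$ both density estimates have supremum error at most $C2^{-\beta j_*}$. We condition on a pilot in this event.

On $\cG_\beta$ we have $n2^{-(2\beta+d)j_*}\asymp K$. It follows that at every active level, for both classes,
\begin{align}\label{eq:intervals}
\frac{K\lambda}{|I|^2}\lesssim2^{dt_j},\qquad\sum_{Q\in\cQ_j}\big(|I|^2+|I'|^2\big)\le nK^C.
\end{align}

The accuracy available at level $j$ is $e_j:=2^{-j}n^{-1}\sum_{Q\in\cQ_j}r$, evaluated at the true means. For $j\le j_*$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:ej0}
e_j\lesssim2^{-j}\bigg(\sqrt{\frac{2^{dj}}{nK}}+\frac{2^{dj}}{nK}\bigg).
\end{align}
For $j>j_*$ we have $e_j\lesssim t_j2^{-j-\beta j_*}/K$. Both bounds are $O(A\rho)$ at $j=j_*$. Since $d\ge3$, both decay geometrically away from it:
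\begin{align}\label{eq:ej}
e_j\lesssim A\rho\,2^{-|j-j_*|/2}.
\end{align}

\paragraph{Step 4: estimating one band.}
We need two estimators. The first handles a band of any width. The second handles a single level, and trades a multiplicative factor for additive accuracy.

\begin{proposition}\label{prop:oneband}
Let $u<v$ be active levels and $2\le a\le4K$. Conditionally on the pilot, there are statistics $\widehat N_{u,v}$ and $\widehat S_{v,a}$ with
\begin{gather}
\big|\E\widehat N_{u,v}-N_{u,v}(\sigma)\big|\lesssim2^{(2d+1)(v-u)}e_v,\label{eq:wide}\\
S_v(\sigma)-Ce_v/a\le\E\widehat S_{v,a}\le Ca\,S_v(\sigma).\label{eq:single}
\end{gather}
Their standard deviations are at most $n^{-c}\rho$.
\end{proposition}

\begin{proof}
Let $D=2^{d(v-u)}$ for the first statistic, and $D=1$ for the second. Randomize the means at level $v$ as in Step 2, with $k=\lceil\varepsilon K/(Dt_v)\rceil$ for a small constant $\varepsilon$. At every point of $I\times I'$, \eqref{eq:jackson} gives
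\begin{align}\label{eq:Delta}
(\E\Delta^2)^{1/2}\lesssim D^2r,\qquad\Delta:=|\lambda^*-\lambda|+|{\lambda'}^*-\lambda'|.
\end{align}
For $v\le j_*$ we used here that $(\lambda-I_-)(I_+-\lambda)\le\min(\lambda|I|,|I|^2)\lesssim K\lambda$.

\emph{The first statistic.} Each summand of $N_{u,v}$ is a function of at most $2D$ means at level $v$. It is $(\sqrt d\,2^{-u}/n)$-Lipschitz in each of them. Replace it by its expectation at the randomized means, and estimate the resulting polynomial without bias. Summing \eqref{eq:Delta} over the cubes gives \eqref{eq:wide}.

\emph{The second statistic.} For one cube at level $v$, write $x=\lambda-\lambda'$, and let $x^*,r^*$ be the values of $x,r$ at the randomized means. Consider the polynomial
\[
P(\lambda,\lambda')=x^2\,\E\frac1{|x^*|+r^*}.
\]
If $v>j_*$, then $r^*=r$. Otherwise $|r-r^*|\le\sqrt{\Delta/K}\le\sqrt{\Delta\min(r,r^*)}$. In both cases $r^*\le2r+\Delta$ and $1/r^*\le2/r+4\Delta/r^2$. Use Jensen's inequality from below, and $|x|/(|x^*|+r^*)\le1+\Delta/r^*$ from above. Together with \eqref{eq:Delta}, these give
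\[
\frac{x^2}{|x|+Cr}\le P\le C|x|\qquad\text{on }I\times I'.
\]
Thus $aP\ge|x|$ once $|x|\ge Cr/(a-1)$, and so $|x|-2Cr/a\le aP\le Ca|x|$ everywhere on the box. The statistic $\widehat S_{v,a}=2\sqrt d\,2^{-v}(a/n)\sum_Q\widehat P$ therefore satisfies \eqref{eq:single}.

The oscillation of $P$ on the box is $O(w)$, where $w=|I|+|I'|$. Indeed, $r\lesssim w$ and $P\ge|x|-Cr$. From above, $P\le x^2/(|x|-w)\le|x|+2w$ if $|x|\ge2w$, and $P\lesssim w$ otherwise.

\emph{The variances.} Each statistic is a sum of independent terms. Each term estimates a polynomial in at most $2D$ variables, of degree at most $4\varepsilon K/(Dt_v)$ in each. Its oscillation on the box is at most $CK/n$ times the sum of the side lengths. Subtract a constant and apply \eqref{eq:variance}. By \eqref{eq:intervals}, the product there is at most $e^{C\varepsilon K}=n^{C\varepsilon}$, with $C$ independent of $\varepsilon$. Since $D\le K^C$, the total variance is at most $K^Cn^{-1+C\varepsilon}$. As $d\ge3$, the rate $\rho$ exceeds $n^{-1/2}$ by a fixed power of $n$. A small enough $\varepsilon$ completes the proof.
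\end{proof}

\paragraph{Step 5: choosing the bands.}
We use \eqref{eq:chain} with $j_0=j_*-L$, and with the finest active level as the last finite level. The two ends of the chain need no polynomials.

At the coarse end, use $W(\widehat\sigma_{j_0})$. Telescoping over the levels $0,\dots,j_0$ and taking expectations over the pilot,
\begin{align}\label{eq:coarse}
\E W(\widehat\sigma_{j_0}-\sigma_{j_0})\lesssim\sum_{j\le j_0}2^{-j}\sqrt{2^{dj}/n}\lesssim\sqrt K\,A\rho\,2^{-L/2}\lesssim\rho.
\end{align}
At the fine end on $\cP$, use zero, since $N_{j_*,\infty}(\sigma)\lesssim2^{-j_*}\asymp\rho$. At the fine end on $\cG_\beta$, plug the two density estimates into $N_{j_*+L,\infty}$. The error is at most $C2^{-L-(\beta+1)j_*}\asymp2^{-L}AK\rho\lesssim\rho$.

It remains to divide the active levels into bands. We describe a band by the distances $i<i'$ of its endpoints from $j_*$. On $\cG_\beta$ we use the same distances on both sides of $j_*$. Let $\gamma=1/(8d+4)$, let $c_0$ be a small constant, and set
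\[
b=\lceil4\log_2A\rceil,\qquad b'=\lceil Le^{-c_0A}\rceil.
\]
We take $A_0$ so large that $b\ge2/\gamma$.

\emph{Outer bands.} Starting from $i=\max(b,b')$, and as long as $i<L$, take $i'=\min(L,i+\lfloor\gamma i\rfloor)$ and use the first statistic. Except at the last step, $i'\ge(1+\gamma/2)i$. So there are at most $C(1+c_0A)$ outer bands. By \eqref{eq:wide} and \eqref{eq:ej}, their biases add up to at most
\[
C\sum A\rho\,2^{(2d+1)(i'-i)-i/2}\le CA\rho\sum_{i\ge b}2^{-i/4}\lesssim\rho.
\]

\emph{Inner bands when $b'\le b$.} Cut the distances from $0$ to $\min(b,L)$ into single levels. For the band $(v-1,v)$, use $\widehat S_{v,a_v}$ with $a_v=2+c_0A2^{-|v-j_*|/4}$. Then $\sum_ve_v/a_v\lesssim\rho$ by \eqref{eq:ej}, and $\sum_va_v\le C(b+c_0A)$.

\emph{Inner bands when $b'>b$.} Use the first statistic on the single band from $0$ to $b'$. Here $A\le2^{b'}$ and $b'\le2Le^{-c_0A}$. The bias is therefore at most
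\[
CA\rho\,2^{(2d+1)b'}\le C\rho\,K^{C\exp(-c_0A)}\le C\rho\,K^{\exp(-c_0A/2)}
\]
for large $A_0$.

\paragraph{Step 6: combining the pieces.}
For each shift $s$, add up the statistics of Step 5 and clip the sum to $[0,\sqrt d]$. Call the result $T^s$. Let $U^s$ be the right side of \eqref{eq:chain}, with $Ca_vS_v(\sigma)$ in place of $N_{v-1,v}(\sigma)$ wherever the second statistic is used. There are $O(L)$ bands, so the standard deviations add up to $o(\rho)$. We have shown that, uniformly in $s$,
\[
\E(W(\sigma)-T^s)_++\E(T^s-U^s)_+\lesssim\rho\,K^{\exp(-c_0A/2)}.
\]
By Proposition~\ref{prop:bands}, $\E_sU^s\le C(1+\log A+c_0A)W(\sigma)$, with $C$ independent of $c_0$. Choose $c_0$ small, and then $A_0$ large, so that this is at most $AW(\sigma)$. By Jensen's inequality, the estimator $T_n=\E_sT^s$ satisfies the upper bound of Theorem~\ref{thm:high}. \qed

\medskip
A single band gives a smaller gain with an explicit factor.

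\begin{proposition}\label{prop:three}
For $d\ge3$ and fixed $A>3$, we have $R_n(A,\cP)\le C_{A,d}\,n^{-1/d}(\log n)^{-1/(20d+12)}$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on $A$. Fix $l$ with $3+4d2^{-l}\le A$. Let $H=K^{1/(10d+6)}$, and choose levels with $2^u\asymp n^{1/d}/H$ and $2^v\asymp n^{1/d}H$. The measure $\bar\sigma=\E_s\sigma_u$ is the convolution of $\sigma$ with the uniform law on a centered cube of side $2^{-u}$. Hence $W(\bar\sigma)\le W(\sigma)$.

Define $N'$ like $N_{u,\infty}$, with the same bound on $|\varphi|$, but summing over $\cQ_{u-l}$. If $\varphi$ is $1$-Lipschitz and $\bar\varphi$ is its convolution with the same law, then $(\varphi-\bar\varphi)/2$ is admissible in $N'$. So $W(\sigma)\le W(\bar\sigma)+2N'(\sigma)$. The proof of Proposition~\ref{prop:bands} gives $\E_sN'(\sigma)\le(1+2d2^{-l})W(\sigma)$. Thus $W(\bar\sigma)+2\E_sN'(\sigma)$ lies in $[W,AW]$, and it suffices to estimate it.

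As in \eqref{eq:coarse}, the pilot estimates $W(\bar\sigma)$ with error $O(n^{-1/d}H^{-1/2})$. Replacing $\sigma$ by $\sigma_v$ changes $N'$ by $O(n^{-1/d}/H)$. Finally, the construction of the first statistic in Proposition~\ref{prop:oneband} applies to $N'(\sigma_v)$. By \eqref{eq:ej0}, its bias is at most $CH^{4d+2}e_v\lesssim n^{-1/d}H^{5d+2}K^{-1/2}=n^{-1/d}/H$.
\end{proof}

\subsection{Proof of the Upper Bound for \texorpdfstring{$d=2$}{d = 2}}

It suffices to treat $\cP$ and, by monotonicity in $A$, the case $A\le K$. Let $\DD$ be the disc of radius $2$ concentric with $\Omega$. All $L^p$ norms below are taken over $\DD$. For a signed measure $\tau$ on $\Omega$ with total mass zero, put
\[
w_\tau=\kappa*\tau,\qquad\kappa(x)=\frac x{2\pi|x|^2},
\]
so that $\operatorname{div}w_\tau=\tau$. Let $h=n^{-1/2}$ and $\kappa_h=\kappa\,1_{\{|x|>h\}}$.

\paragraph{Step 1: reduction to the norm of a field.}
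We claim that
\begin{align}\label{eq:weak}
W(\tau)\le\|w_\tau\|_1,\qquad\big|\{x\in\DD:|w_\tau(x)|>t\}\big|\le CW(\tau)/t\quad(t>0).
\end{align}
A $1$-Lipschitz function on $\Omega$ that vanishes at the center extends to a $1$-Lipschitz function $\varphi$ vanishing outside $\DD$. The identity $\int\varphi\,d\tau=-\int\nabla\varphi\cdot w_\tau$ then gives the first inequality.

For the second, superpose the segments of an optimal transport plan. This gives a vector measure $V$ with divergence $\tau$ and mass at most $W(\tau)$. For a mollifier $\eta$, the field $w_\tau*\eta$ is obtained from $V*\eta$ by second-order Riesz transforms. These are of weak type $(1,1)$ \citep{stein}. Now let $\eta$ tend to a point mass.

\paragraph{Step 2: a local bound on the noise.}
Let $p=\mu+\nu$ and $\widehat p=\widehat\mu+\widehat\nu$, and define
\[
m(x)=1+\sup_{r\ge h}\frac{\widehat p(B(x,r))}{r^2}.
\]
The Hardy--Littlewood inequality gives $|\{x\in\DD:m(x)>t\}|\lesssim1/t$. Hence $\|\sqrt m\|_{3/2}\lesssim1$ for every pilot.

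With probability $1-O(1/n)$, each of the $O(n)$ dyadic squares $Q$ that meet $\Omega$ and have side in $[h,2]$ satisfies $p(Q)\le2\widehat p(Q)+CK/n$. Call such a pilot \emph{good}. Covering a disc by nine squares of comparable size, we obtain for a good pilot
\begin{align}\label{eq:balls}
p(B(x,r))\lesssim m(x)r^2+K/n\qquad(x\in\DD,\ r\ge h).
\end{align}

For distinct $x,x'\in\DD$, write $m=m(x)$, $m'=m(x')$, $\varrho=|x-x'|$ and $\ell=\log(8/\varrho)$. We claim that
\begin{align}\label{eq:Gamma}
\Gamma(x,x'):=\int|\kappa_h(x-y)|\,|\kappa_h(x'-y)|\,dp(y)\lesssim\sqrt{mm'}\,\ell.
\end{align}
Summing \eqref{eq:balls} over dyadic annuli gives $\int|\kappa_h(x-y)|^2dp(y)\lesssim mK$. If $\varrho\le n^{-1/4}$, then $K\le4\ell$, and the Cauchy--Schwarz inequality proves the claim.

Suppose that $\varrho>n^{-1/4}$. The same argument handles the points $y$ at distance at least $\varrho/2$ from both $x$ and $x'$, since only $O(\ell)$ annuli occur. For $r\le\varrho$ we have $B(x,r)\subset B(x',2\varrho)$. So the points with $|y-x|<\varrho/2$ contribute at most
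\[
\frac C\varrho\sum_{\substack{r\text{ dyadic}\\h\le r\le\varrho}}\frac{\min(mr^2,m'\varrho^2)+K/n}r\lesssim\sqrt{mm'}+\frac K{\varrho\sqrt n}\lesssim\sqrt{mm'}.
\]
The points near $x'$ are treated symmetrically, and \eqref{eq:Gamma} follows.

\paragraph{Step 3: estimating the norm at the parametric rate.}

\begin{proposition}\label{prop:field}
Let $g\in L^1(\DD;\R^2)$ be a function of the pilot. There is a statistic $F$ such that, conditionally on any good pilot,
\[
\E\big|F-\|w_\sigma-g\|_1\big|\le Cn^{-1/2}.
\]
The constant $C$ is absolute.
\end{proposition}

No multiplicative factor appears here. Taking $g=0$ shows that the metric $\|w_{\mu-\nu}\|_1$, which dominates $W(\mu,\nu)$, can be estimated at the rate $n^{-1/2}$ over all probability measures on the square.

\begin{proof}
Let $u=\kappa_h*\sigma-g$. Then $\|u-(w_\sigma-g)\|_1\le2h$. For $z\in\R^2$,
\[
|z|=\frac1{2\pi}\int_{\R^2}\big(1-\cos\langle\omega,z\rangle\big)\frac{d\omega}{|\omega|^3},
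\]
and the frequencies $|\omega|>\Lambda$ contribute at most $2/\Lambda$. We use the cutoff $\Lambda(x)=\varepsilon\sqrt{n/m(x)}$, with a small absolute constant $\varepsilon$. Let $X$ and $Y$ run over the points of the two Poisson processes, and define
\begin{align*}
Z(x,\omega)&=e^{-i\langle\omega,g(x)\rangle}\prod_X\Big(1+\frac in\langle\omega,\kappa_h(x-X)\rangle\Big)\prod_Y\Big(1-\frac in\langle\omega,\kappa_h(x-Y)\rangle\Big),\\
F&=\frac1{2\pi}\int_\DD\int_{|\omega|\le\Lambda(x)}\big(1-\re Z(x,\omega)\big)\frac{d\omega}{|\omega|^3}\,dx.
\end{align*}
The inner integral converges absolutely. It is bounded by $1+|g(x)|$ times a random variable with finite moments, so Fubini's theorem applies below.

For a Poisson process with intensity $n\mu$ and a bounded complex function $a$, we have $\E\prod_X(1+a(X))=\exp(n\int a\,d\mu)$. Hence $\E Z(x,\omega)=e^{i\theta}$, where $\theta=\langle\omega,u(x)\rangle$. The bias of $F$ is therefore at most $2h+\int_\DD2/\Lambda\lesssim n^{-1/2}$.

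For the variance, let primes denote values at $(x',\omega')$, and put
\[
q=\frac1n\int\langle\omega,\kappa_h(x-y)\rangle\langle\omega',\kappa_h(x'-y)\rangle\,dp(y).
\]
The same formula gives $\E ZZ'=e^{i(\theta+\theta')-q}$ and $\E Z\overline{Z'}=e^{i(\theta-\theta')+q}$. Consequently
\begin{align*}
\Cov(\re Z,\re Z')&=\sin\theta\sin\theta'\,\sinh q+\cos\theta\cos\theta'\,(\cosh q-1)\\
&=q\sin\theta\sin\theta'+O\big(q^2e^{|q|}\big).
\end{align*}

To integrate the first term, let $b(x)=\int_{|\omega|\le\Lambda(x)}\omega\sin\langle\omega,u(x)\rangle\,|\omega|^{-3}d\omega$. In polar coordinates this is an average of sine integrals $\int_0^t s^{-1}\sin s\,ds$, so $|b|\lesssim1$. The first term therefore contributes at most
\[
\frac Cn\int\Big(\int_\DD\langle b(x),\kappa_h(x-y)\rangle\,dx\Big)^2dp(y)\lesssim\frac1n,
\]
because $\kappa$ is locally integrable.

For the second term, $|q|\le|\omega||\omega'|\Gamma/n\le C\varepsilon^2\ell$ by \eqref{eq:Gamma}. Fix $\varepsilon$ so that this is at most $\ell$. The integral over $\omega$ and $\omega'$ is then at most
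\[
C\Lambda(x)\Lambda(x')\,\frac{\Gamma^2}{n^2}\,e^\ell\lesssim\frac{\sqrt{m(x)m(x')}}n\cdot\frac{\log^2(8/|x-x'|)}{|x-x'|}.
\]
The last kernel is locally in $L^{3/2}(\R^2)$. By Young's inequality, the integral over $x,x'\in\DD$ is at most $Cn^{-1}\|\sqrt m\|_{3/2}^2\lesssim1/n$. Thus $F$ has variance $O(1/n)$.
\end{proof}

\paragraph{Step 4: removing the large values of the field.}
The ratio $\|w_\sigma\|_1/W(\sigma)$ is unbounded, because \eqref{eq:weak} is only a weak-type bound. We use the pilot to subtract the part of $\sigma$ responsible for this.

First, $G:=\|w_{\widehat\sigma}-w_\sigma\|_{3/2}$ satisfies $\E G\lesssim\sqrt{K/n}$. Indeed, $\E\|\kappa_h*(\widehat\sigma-\sigma)\|_2^2\lesssim K/n$. For the rest of the kernel, the von Bahr--Esseen moment inequality for sums of independent centered variables gives
\[
\E\|(\kappa-\kappa_h)*(\widehat\sigma-\sigma)\|_{3/2}^{3/2}\lesssim n^{-1/2}\int_{|x|\le h}|x|^{-3/2}dx\lesssim n^{-3/4}.
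\]

Let $H\ge2$. Enumerate the finitely supported signed measures on $\Omega$ with mass zero, rational atoms and rational weights. Let $\tau$ be the first one that minimizes
\[
W(\tau)+\|w_{\widehat\sigma}-w_\tau\|_{3/2}/H
\]
to within $1/n$. Such measures approximate $\sigma$ in both terms, since translation of $\kappa$ is continuous in $L^{3/2}$. So the value at $\tau$ is at most $U:=W(\sigma)+G/H+1/n$. It follows that
\[
W(\tau)\le U,\qquad W(\sigma-\tau)\le2U,\qquad\|w_{\sigma-\tau}\|_{3/2}\le2HU.
\]
Integrate the distribution function of $|w_{\sigma-\tau}|$, using \eqref{eq:weak} up to the height $H^3U$ and the $L^{3/2}$ bound above it:
\[
\|w_{\sigma-\tau}\|_1\le|\DD|\,U+\int_U^{H^3U}\frac{CU}t\,dt+\int_{H^3U}^\infty\Big(\frac{2HU}t\Big)^{3/2}dt\lesssim U\log H.
\]
Together with the first inequality in \eqref{eq:weak}, this gives an absolute constant $C_2$ such that
\[
W(\sigma)\le W(\tau)+\|w_\sigma-w_\tau\|_1\le C_2U\log H.
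\]

Take $H=e^{A/C_2}$, which is at least $2$ for large $A_0$. Let $T_n=W(\tau)+F$, where $F$ is the statistic of Proposition~\ref{prop:field} with $g=w_\tau$. Then
\[
\E\dist\big(T_n,[W,AW]\big)\lesssim\frac1{\sqrt n}+Ae^{-A/C_2}\sqrt{\frac Kn}+\frac An.
\]
This proves the upper bound of Theorem~\ref{thm:plane}, with $c=1/(2C_2)$. \qed

\begin{thebibliography}{99}

\bibitem[Ajtai et~al.(1984)]{akt}
M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady (1984). On optimal matchings. \emph{Combinatorica} 4, 259--264.

\bibitem[Ambrosio et~al.(2019)]{ast}
L.~Ambrosio, F.~Stra and D.~Trevisan (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probability Theory and Related Fields} 173, 433--477.

\bibitem[Cai and Low(2011)]{cailow}
T.~T.~Cai and M.~G.~Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

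\bibitem[Canonne et~al.(2022)]{cjkl}
C.~L.~Canonne, A.~Jain, G.~Kamath and J.~Li (2022). The price of tolerance in distribution testing. \emph{Conference on Learning Theory}. arXiv:2106.13414.

\bibitem[DeVore and Lorentz(1993)]{dl}
R.~A.~DeVore and G.~G.~Lorentz (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Dudley(1969)]{dudley}
R.~M.~Dudley (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics} 40, 40--50.

\bibitem[Indyk(2007)]{indyk}
P.~Indyk (2007). A near linear time constant factor approximation for Euclidean bichromatic matching (cost). \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Jiao et~al.(2018)]{jhw}
J.~Jiao, Y.~Han and T.~Weissman (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory} 64. arXiv:1705.00807.

\bibitem[Junnila et~al.(2020)]{jsw}
J.~Junnila, E.~Saksman and C.~Webb (2020). Imaginary multiplicative chaos: moments, regularity and connections to the Ising model. \emph{Annals of Applied Probability} 30.

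\bibitem[Lepski et~al.(1999)]{lns}
O.~Lepski, A.~Nemirovski and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Leung et~al.(2026)]{low}
P.~K.~Leung, R.~Okada and S.~L.-H.~Wong (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.

\bibitem[Liang(2019a)]{liang}
T.~Liang (2019a). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

\bibitem[Liang(2019b)]{liangipm}
T.~Liang (2019b). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

\bibitem[Naor and Schechtman(2007)]{ns}
A.~Naor and G.~Schechtman (2007). Planar earthmover is not in $L_1$. \emph{SIAM Journal on Computing} 37, 804--826.

\bibitem[Niles-Weed and Berthet(2022)]{nwb}
J.~Niles-Weed and Q.~Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics} 50. arXiv:1902.01778.

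\bibitem[Niles-Weed and Rigollet(2022)]{nwr}
J.~Niles-Weed and P.~Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28. arXiv:1909.07513.

\bibitem[Stein(1970)]{stein}
E.~M.~Stein (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Valiant and Valiant(2011)]{vv}
G.~Valiant and P.~Valiant (2011). The power of linear estimators. \emph{IEEE Symposium on Foundations of Computer Science}.

\end{thebibliography}

\end{document}
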